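# Distributed Network Monitoring and Multicommodity Flows: Tight Round Bounds for Polynomially Many Commodities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Awerbuch and Khandekar (PODC 2007) gave distributed $(1+\epsilon)$-approximation algorithms, running in $\tilde O(L^3/\epsilon^4)$ rounds, for two dual problems on paths of at most $L$ hops:

- *Passive Commodity Monitoring*: choose cheap sampling frequencies on the links so that every source-sink path is sampled often enough.
- *Maximum Multicommodity Flow*: send as much flow along these paths as the capacities allow.

We ask how few rounds any algorithm can use. Suppose that the number $k$ of commodities is at most a fixed polynomial in $L$, and that $k^{-1/2}\le\epsilon\le1$. We prove that both problems need $\Omega(L\log k/\epsilon)$ rounds. More generally, an $\alpha$-approximation needs $\Omega(L\log k/\log\alpha)$ rounds, for $\alpha$ from $1+k^{-1/2}$ up to a small power of $k$. The bound holds for randomized algorithms with unbounded messages, on networks of degree three with unit costs and demands. A deterministic algorithm with unbounded messages matches it up to a constant factor.

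**Keywords:** distributed lower bounds, multicommodity flows, network monitoring, locality

## 1. INTRODUCTION

In *Passive Flow Monitoring* (PFM), routers share the work of sampling the traffic that crosses a network. In *Maximum Multicommodity Flow* (MCF), they share the link capacities among competing connections. Awerbuch and Khandekar [1] showed that, when traffic uses paths of at most $L$ hops, both problems can be solved almost optimally in a number of rounds that is polynomial in $L$ and polylogarithmic in the size of the network.

Their convergence time is a product of three kinds of factors: powers of the path length, of logarithms of the input size, and of $1/\epsilon$. One might hope to separate these costs, for example by overlapping the iterations of the algorithm with the time that messages spend travelling along paths. We show that this is impossible in general. One factor of each kind must remain, and the three multiply.

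### 1.1 The ROUTERS Model

The network is a directed graph with $n$ nodes. Computation proceeds in synchronous rounds, and messages cross a link in either direction in one round. As in [1], each router initially knows its own links and the list of all commodities. The tail of each link outputs that link's part of the solution, as nonnegative numbers.

**Complexity measure.** We study the *convergence time*, that is, the number of rounds. Messages, memory and local computation are unrestricted. Routers have unique identifiers, know $n$ and $L$, and may share random bits. These allowances only strengthen a lower bound.

### 1.2 The Monitoring Problem

Link $e$ has a cost $c_e>0$. Commodity $i\in\{1,\dots,k\}$ has a source $s_i$, a sink $t_i$ and a demand $d_i>0$. Let $\mathcal P_i$ be the set of $s_i$-$t_i$ paths with at most $L$ links. The network need not be connected, and $\mathcal P_i$ may be empty. PFM is the program

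$$\min\sum_e c_ex_e\quad\text{s.t.}\quad\sum_{e\in p}x_e\ge d_i\ \ \forall i,\ p\in\mathcal P_i,\qquad x\ge0.\tag{1}$$

### 1.3 The Flow Problem

Reading $c_e$ as a capacity and $d_i$ as a profit gives the dual program, MCF:

$$\max\sum_i d_i\sum_{p\in\mathcal P_i}f_p\quad\text{s.t.}\quad\sum_{p\ni e}f_p\le c_e\ \ \forall e,\qquad f\ge0.\tag{2}$$

Here the output at a link is the total flow of each commodity through it. For either problem, an *$\alpha$-approximation* is a feasible solution whose value is within a factor $\alpha$ of the optimum.

### 1.4 Our results

Call an instance *plain* if all $c_e$ and $d_i$ equal $1$ and every node is incident to at most three links. For $\alpha>1$, write $\epsilon=\min\{1,\alpha-1\}$.

**THEOREM 1.1 (MAIN).** *There is an absolute constant $\gamma>0$ with the following property. Let $K=\min\{L,\epsilon k\}$, and suppose that $2\alpha\le K^\gamma$. Consider a randomized algorithm for PFM, or for MCF, that runs for at most*

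$$\gamma\cdot\frac{L\log K}{\log\alpha}$$

*rounds. On some plain instance with hop bound $L$, at most $k$ commodities and $O(kL)$ nodes, it outputs an $\alpha$-approximation with probability at most $K^{-\gamma}<1/2$.*

The hard networks are acyclic, and each commodity has at most one path. The bound therefore survives if flow may use longer paths. With the hop bound enforced, it also holds for undirected networks (Remark 3.2).

A standard decomposition argument gives an upper bound.

**THEOREM 1.2.** *For every $\alpha>1$, a deterministic algorithm with unbounded messages computes $\alpha$-approximations to PFM and MCF, on all instances, in $O\big(L+L\log(2k/\epsilon)/\log\alpha\big)$ rounds.*

**COROLLARY 1.3.** *Fix $0<\delta\le1/2$. For sufficiently large $k$, for $L\ge k^\delta$, and for $1+k^{-1/2}\le\alpha\le k^{\gamma\delta/2}$, the optimal convergence time of both problems with unbounded messages is*

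$$\Theta\!\left(\frac{L\log k}{\log\alpha}\right).$$

Indeed, in this range $K\ge k^\delta$ and $\log(2k/\epsilon)=O(\log k)$.

Taking $k=L$ gives networks with $n=O(L^2)$ nodes on which a $(1+\epsilon)$-approximation takes $\Omega(L\log n/\epsilon)$ rounds, for all $L^{-1/2}\le\epsilon\le1$. So the time in [1] cannot be reduced to $O(L/\epsilon)+\mathrm{poly}(\log n,1/\epsilon)$, nor to $O(L/\epsilon+L\,\mathrm{polylog}\,n)$.

We do not determine the convergence time when $k$ is superpolynomial in $L$. For that regime we record a consequence of the lower bound of Kuhn, Moscibroda and Wattenhofer [12]. It shows that removing the network size from the bound altogether forces a nearly quadratic dependence on $L$.

**PROPOSITION 1.4.** *Suppose a deterministic algorithm computes a constant-factor approximation to PFM, or to MCF, on all plain instances in $T(L)$ rounds, independently of $n$ and $k$. Then $T(L)=\Omega(L^2/\log L)$.*

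| Reference | Ratio | Rounds | Conditions |
|---|---|---|---|
| [1] | $1+\epsilon$ | $\tilde O(L^3/\epsilon^4)$ | bounded communication |
| [12], edges stretched to paths | constant | $\Omega(L\sqrt{\log k/\log\log k})$ | unbounded messages |
| this paper | $1+\epsilon$ | $\Theta(L\log k/\epsilon)$ | as in Corollary 1.3 |
| this paper | $\alpha$ | $\Theta(L\log k/\log\alpha)$ | as in Corollary 1.3 |

*Figure 1: Convergence time of PFM and MCF.*

### 1.5 Existing work

**Algorithms for short flows.** Haeupler, Hershkowitz and Saranurak [8] compute nearly integral length-constrained flows, and their duals, in $\mathrm{poly}(L,1/\epsilon,\log n)$ randomized rounds with small messages. Parallel algorithms for many commodities appear in [9]. Theorem 1.2 does not compete with these or with [1] in communication. Its role is to show that Theorem 1.1 is tight. It combines the decomposition method of [12] with the exponential shifts of Miller, Peng and Xu [14].

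**Lower bounds for linear programs.** The closest earlier result is [12]. It shows that a constant-factor approximation to fractional vertex cover or fractional matching needs $\Omega(\sqrt{\log n/\log\log n})$ rounds. Stretching every edge into a path gives the second row of Figure 1, the best bound we know how to obtain from published work. This route cannot give Theorem 1.1 for $\alpha=3$, since Davies-Peck [6] approximates both problems within that factor in $O(\log n/\log^2\log n)$ rounds.

A stronger lower bound for general covering programs would not by itself suffice either. A path must visit all the variables of its constraint within $L$ hops, so only a constant number of them can be pairwise $\Omega(L)$ apart. Our main construction gives hard programs in which these variables lie in just two places.

Some dependence on $L$ inside the logarithm is necessary in Theorem 1.1. For constant $L$ and unit demands, the primal-dual covering algorithm of [2] gives an $(L+1)$-approximation to PFM in $O(\log n/\log\log n)$ rounds.

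**Lower bounds for integral problems.** Chang and Li [4] prove $\Omega(\log n/\epsilon)$ bounds for integer packing and covering problems. Khoury and Schild [11] prove an $\Omega(\log n/\log\log n)$ bound for maximal independent set. Like us, they replace the vertices of a sparse skeleton by large clusters. Neither result concerns fractional solutions.

**Borrowed tools.** The hints in Section 2 are a two-dimensional version of the hidden number problem of Boneh and Venkatesan [3]. That most of a suitable set of integer matrices lengthen any given vector is the idea behind the expanders of Margulis [13] and Gabber and Galil [7]. Forcing unique paths by direction vectors in convex position follows Hesse [10] and Coppersmith and Elkin [5].

## 2. HARD INSTANCES FOR SET-COVER AND ITS DUAL

We use the client-server language of [1]. Given a relation that says which servers $S$ serve which clients $u$, the covering and packing programs are

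$$\min\sum_Sx_S\quad\text{s.t.}\quad\sum_{S\text{ serves }u}x_S\ge1\ \ \forall u,\qquad x\ge0,\tag{3}$$

$$\max\sum_uf_u\quad\text{s.t.}\quad\sum_{u\text{ served by }S}f_u\le1\ \ \forall S,\qquad f\ge0.\tag{4}$$

A *two-sided system* lives on a bipartite graph $H$, its *skeleton*. Vertices hold servers and edges hold clients. A client can be served only by servers at the two ends of its edge. A client may be *absent*, in which case it has no servers, imposes no constraint in (3), and has value $0$ in (4). Every *present* client has at least one server.

Let $H$ have $\nu$ vertices and $\mu>\nu$ edges. We build two systems that depend on a secret. With the secret, one can cover at cost $\nu$ in the first and pack value $\mu$ in the second. Without it, covering costs almost $\mu$, and packing yields little more than $\nu$.

### 2.1 The two systems

Fix an integer $\Delta\ge6$, an odd integer $h\ge1$ and a prime $q\ge\Delta^{60}$. For $j=1,\dots,\Delta$, let

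$$g_j=\begin{pmatrix}t&1-t^2\\1&-t\end{pmatrix},\qquad t=8j.$$

Then $g_j^2=I$. The absolute values in each row of $g_j$ sum to at most $B:=128\Delta^2$. We write $\|\cdot\|$ for the maximum norm.

**The skeleton.** Let $\Gamma=GL_2(\mathbb F_q)$. For each $A\in\Gamma$, create a *left hub* and a *right hub* with matrix $A$. For each $A$ and $j$, join the left hub $A$ to the right hub $g_jA$ by a path of $h$ edges with new interior vertices. We call this path a *strand*.

Since $g_j^2=I$, the $j$th strand at any hub with matrix $A$ leads to a hub with matrix $g_jA$. Since $h$ is odd, the resulting graph $H$ is bipartite. Its maximum degree is $\Delta$, and

$$\mu=h\Delta|\Gamma|,\qquad\nu=\mu-(\Delta-2)|\Gamma|.$$

Put

$$\rho=\frac{\mu}{\nu+|\Gamma|}=\frac{h\Delta}{(h-1)\Delta+3}>1.\tag{5}$$

**The secret.** A *label* is an element of $\mathbb F_q^2$. The *secret* $\sigma$ is a uniformly random label. For $b\in\{0,\dots,q-1\}$, let $\mathrm{cell}(b)=\lfloor2Bb/q\rfloor$, and apply this map to labels coordinatewise.

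The *hint* of a hub with matrix $A$ is $\mathrm{cell}(A\sigma)$. Its *$r$-view* is the list of values $\mathrm{cell}(WA\sigma)$ over all products $W$ of at most $r$ matrices $g_j$. The $r$-view determines the hints of all hubs within distance $rh$ in $H$.

A label $y$ is *plausible* on an edge if it gives the same hints as $\sigma$ at both hubs of that edge's strand. In particular, $\sigma$ is plausible on every edge.

**The orientations.** Let $z$ be a label. The *height* of $z$ at a hub with matrix $A$ is the norm of the representative of $Az$ in $(-q/2,q/2)^2$. The orientation $O_z$ of $H$ directs each whole strand from the hub of larger height to the hub of smaller height. In a tie, the strand is directed from right to left. These orientations do not depend on $\sigma$.

**The system Cover($\sigma$).**

- Each vertex $v$ holds a server $(v,y)$ for every label $y$.
- Each edge $e$ holds a client $(e,a)$ for every label $a$. All clients are present.
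- For every $y$ plausible on $e$, the client $(e,a)$ is served by $(v,y)$, where $v$ is the tail of $e$ in $O_{y-a}$.

**The system Pack($\sigma$).**

- Each vertex $v$ holds a server $(v,a)$ for every label $a$, and a server $(v,e)$ for every incident edge $e$.
- Each edge $e$ holds a client $(e,y)$ for every label $y$. It is present if and only if $y$ is plausible on $e$.
- At each end $v$ of $e$, a present client $(e,y)$ is served by $(v,e)$. It is also served by every $(v,a)$ such that $e$ is the only edge leaving $v$ in $O_{y-a}$.

We consider program (3) for Cover($\sigma$) and program (4) for Pack($\sigma$). The *variables at $v$* are those of the servers of $v$ in the first case, and those of the clients on edges incident to $v$ in the second. The next lemma is the goal of this section.

**LEMMA 2.1.** *Consider a procedure that assigns nonnegative values to the variables of one of these two programs. Suppose that the variables at each right hub are functions of that hub's $r$-view and of a random string independent of $\sigma$. Then the assignment is a $\rho$-approximation with probability at most $\Delta^{6r+8}/q$.*

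### 2.2 Proof of Lemma 2.1

We first establish three properties of the construction.

**LEMMA 2.2.** *For each nonzero $\omega\in\mathbb Z^2$, at most one $j$ satisfies $\|g_j\omega\|\le\|\omega\|$.*

PROOF. Write $\omega=(a,b)$, $m=\|\omega\|$, $t=8j$ and $\eta=a-tb$. Then $g_j\omega=(b+t\eta,\eta)$. Suppose this vector has norm at most $m$. Then $|\eta|\le2m/t\le m/4$.

It follows that $t|b|\le5m/4$, so $|b|<m$ and hence $|a|=m$. This in turn gives $t|b|\ge3m/4$. Therefore

$$\left|\frac ab-t\right|=\frac{|\eta|}{|b|}\le\frac{2m}{t|b|}\le\frac83.$$

At most one multiple of $8$ is this close to $a/b$. □

**LEMMA 2.3 (ONE EXIT).** *Suppose that $y$ is plausible on $e$ and that $e$ leaves $v$ in $O_{y-\sigma}$. Then no other edge leaves $v$ in this orientation, unless $y=\sigma$ and $v$ is a right hub.*

PROOF. An interior vertex of a strand has exactly one outgoing edge. If $y=\sigma$, all heights are zero, so no edge leaves a left hub. It remains to treat $z=y-\sigma\ne0$ at a hub $v$ with matrix $A$.

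Since $Ay$ and $A\sigma$ have the same cells, $Az$ has a nonzero representative $\omega$ with $\|\omega\|<q/(2B)$. Hence $\|g_j\omega\|<q/2$ for every $j$. So the height of $z$ is $\|\omega\|$ at $v$, and $\|g_j\omega\|$ at the far end of the $j$th strand. That strand can leave $v$ only if $\|g_j\omega\|\le\|\omega\|$. Now apply Lemma 2.2. □

**LEMMA 2.4.** *A guess computed from the $r$-view of a fixed hub and from independent randomness equals $\sigma$ with probability at most $\Delta^{6r+6}/q$.*

PROOF. We count the possible views. Let the hub have matrix $A$, and write $A\sigma=(b_1,b_2)$ with $0\le b_1,b_2<q$. There are at most $2\Delta^r$ products $W$, so the view has at most $4\Delta^r$ coordinates. Each has the form

$$\lfloor2B(m_1b_1+m_2b_2)/q\rfloor\bmod2B$$

for fixed integers $m_1,m_2$ with $|m_1|\le B^r$.

Fix $b_2$ and let $b_1$ run from $0$ to $q-1$. The floor is monotone in $b_1$ and changes at most $2B^{r+1}$ times. Summing over $b_2$, the number of views is at most

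$$q\big(1+8B(B\Delta)^r\big)\le q\Delta^{6r+6},$$

because $9B\le\Delta^6$ and $B\Delta\le\Delta^6$. With the randomness fixed, each view yields a correct guess for at most one of the $q^2$ secrets. □

We now prove Lemma 2.1. For a vertex $v$ and a label $y$, define

$$\phi_v(y)=x_{(v,y)}\ \text{ in Cover}(\sigma),\qquad\phi_v(y)=\sum_{e\ni v}f_{(e,y)}\ \text{ in Pack}(\sigma).$$

Let $\Phi_v=\sum_y\phi_v(y)$. Let $Z$ be the sum of $\phi_v(\sigma)$ over the right hubs $v$ with $\Phi_v\le\Delta$. We show that a good solution needs a large $Z$, and that $Z$ is usually small.

**Covering.** Every client is served by $(v,\sigma)$ for one end $v$ of its edge. Giving these servers value $1$ shows that the optimum is at most $\nu$.

Let $x$ be any feasible solution. For an end $v$ of $e$, let $X(v,e)$ be the total value of the servers of $v$ that serve the client $(e,\sigma)$. Put

$$Y_v=\sum_{e\ni v}\min\{1,X(v,e)\}.$$

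The constraints of the clients $(e,\sigma)$ give $\sum_vY_v\ge\mu$.

By Lemma 2.3, a server $(v,y)$ serves at most one of these clients, unless $y=\sigma$ and $v$ is a right hub. So $Y_v\le\Phi_v$ if $v$ is not a right hub. At a right hub we have $Y_v\le\Phi_v+\Delta\phi_v(\sigma)$. If $\Phi_v>\Delta$, we use $Y_v\le\Delta<\Phi_v$ instead. Summing over $v$,

$$\sum_Sx_S\ge\mu-\Delta Z.\tag{6}$$

**Packing.** No server serves two clients of the form $(e,\sigma)$. Giving these clients value $1$ shows that the optimum is at least $\mu$.

Let $f$ be any feasible solution. The constraints of the servers $(v,e)$ give $\Phi_v\le\Delta$ for all $v$. Take a present client $(e,y)$, and let $v$ be the tail of $e$ in $O_{y-\sigma}$. By Lemma 2.3, either $(v,\sigma)$ serves this client, or $y=\sigma$ and $v$ is a right hub.

Clients of the first kind have total value at most $\nu$, by the constraints of the servers $(v,\sigma)$. Clients of the second kind have total value at most $Z$. Thus

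$$\sum_uf_u\le\nu+Z.\tag{7}$$

**Bounding $Z$.** Let a right hub $v$ with $\Phi_v\le\Delta$ guess each label $y$ with probability $\phi_v(y)/\Delta$. With the remaining probability, or if $\Phi_v>\Delta$, it makes no guess. This rule uses only the hub's $r$-view and independent randomness, and it is defined whether or not the assignment is feasible.

Lemma 2.4 gives $\mathbb E[Z]\le|\Gamma|\Delta^{6r+7}/q$. By Markov's inequality, $Z<|\Gamma|/\Delta$ except with probability at most $\Delta^{6r+8}/q$.

Suppose that $Z<|\Gamma|/\Delta$. By (5) and (6), a feasible cover costs more than $\mu-|\Gamma|\ge\mu-\rho|\Gamma|=\rho\nu$. By (5) and (7), a feasible packing has value less than $\nu+|\Gamma|=\mu/\rho$. Neither is a $\rho$-approximation. This proves Lemma 2.1. □

## 3. LOWER BOUND FOR PASSIVE COMMODITY MONITORING

We now turn servers into links and clients into paths, in such a way that crossing one edge of the skeleton takes at least $L/2$ rounds. The difficulty is that two paths which meet twice can exchange their middle parts, creating paths that correspond to no client. We prevent this by making many shifted copies of each client and each server.

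### 3.1 Realizing a two-sided system as a network

Take a two-sided system whose skeleton has maximum degree $\Delta$, with $R$ servers at each vertex and $P$ clients on each edge. Servers that serve nobody may be added to equalize the counts. Put

$$N=\Delta P,\qquad M=(2R+1)N^2+1,$$

and assume that $L\ge4R(N+2)$.

**Indices and stages.** A bipartite graph of maximum degree $\Delta$ has a proper $\Delta$-edge-colouring. Use one to give each client $u$ an *index* $i(u)\in\{1,\dots,N\}$, so that the clients on the edges at any one vertex have distinct indices. Let $w(u)=(i(u),i(u)^2)$.

Number the servers at each vertex by *stages*. Use $1,\dots,R$ on one side of the bipartition and $R+1,\dots,2R$ on the other. The two ends of an edge then hold exactly one server of each stage.

**Buses.** A *bus* is a directed path $b_1\to\dots\to b_{2N}$. Its *middle link* is $b_N\to b_{N+1}$. For every server $S$ and every *position* $\pi\in\mathbb Z_M^2$, create a *shared bus* $(S,\pi)$.

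**Commodities.** For every client $u$, present or absent, and every $o\in\mathbb Z_M^2$, create a commodity $(u,o)$. For each stage, it has its own entry node, exit node and *private bus*.

The exit of stage $t$ is identified with the entry of stage $t+1$, except when $t=R$. There, a private directed *chain* of

$$\Lambda=L-2R(N+2)\ge L/2$$

links leads from the exit to the next entry. The source of the commodity is the entry of stage $1$, and its sink is the exit of stage $2R$.

**Attachments.** Let $u$ be a present client with index $i$, and let $S$ be the server of stage $t$ at the ends of its edge. At stage $t$, commodity $(u,o)$ uses the shared bus $(S,\,o+t\,w(u))$ if $S$ serves $u$. Otherwise it uses its private bus. Add a link from the entry node to $b_i$ on that bus, and a link from $b_{N+i}$ to the exit node. Absent clients get no attachments.

Each commodity of a present client now has a *route* of exactly $L$ links. The route crosses the middle link of every bus that it uses. All costs and demands are $1$.

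The *cluster* of a skeleton vertex $v$ consists of the shared buses of its servers, together with the entry nodes, exit nodes and private buses at the stages of those servers. Clusters are joined only by chains, and only when their vertices are adjacent.

The nodes, the commodity list, and all links other than attachments are fixed in advance. The attachments in the cluster of $v$ depend only on which clients at $v$ are present, and on which servers of $v$ serve them.

**LEMMA 3.1.** *The instance is plain. Different routes with the same index are disjoint. For a commodity of a present client, the route is the only directed source-sink path. A commodity of an absent client has no such path.*

PROOF. Suppose two routes with the same index use the shared bus $(S,\pi)$. Their clients lie on edges at the vertex of $S$, so they are the same client $u$. Both offsets then equal $\pi-t\,w(u)$, where $t$ is the stage of $S$. So the routes coincide. It follows that each bus node has at most one attachment, and all degrees are at most three.

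The source of a commodity of an absent client is isolated. Now let $u$ be present, with index $i$, and take a directed source-sink path of $(u,o)$. It passes through one bus of each stage, in order. Its parts before, between and after these buses form $2R+1$ segments, each belonging to a single route. Let $i_0,\dots,i_{2R}$ be the indices of those routes.

For any commodity $(u',o')$, assign position $o'$ to its source, $o'+t\,w(u')$ to its private bus of stage $t$, and $o'+(2R+1)w(u')$ to its sink. A segment of index $i_t$ then advances the position by $(i_t,i_t^2)$. Hence

$$\sum_{t=0}^{2R}(i_t,i_t^2)\equiv(2R+1)(i,i^2)\pmod M.$$

All coordinates on both sides lie in $[0,M)$, so equality holds over the integers. Therefore $\sum_t(i_t-i)^2=0$, and all the segments have index $i$. Since different routes with the same index are disjoint, the path never leaves the route on which it starts. □

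**REMARK 3.2.** Give each source a *level* equal to its index, and let every link raise the level by one. This is consistent: node $b_j$ of a bus of stage $t$ gets level $(t-1)(N+2)+1+j$, plus $\Lambda$ if $t>R$, whichever route reaches it. Each sink lies $L$ levels above its source. So the network is acyclic, and forgetting directions creates no new source-sink walk of at most $L$ links.

### 3.2 Proof of Theorem 1.1 for monitoring

**Parameters.** We choose $h$ and $\Delta$ in two ways.

- If $\alpha>3/2$, take $h=1$ and $\Delta=\max\{6,\lceil3\alpha\rceil\}$. Then $\rho=\Delta/3\ge\alpha$.
- If $\alpha\le3/2$, take $\Delta=6$, and let $h$ be the largest odd integer at most $1/(2\epsilon)$. Then $h\ge1/(6\epsilon)$ and $\rho=2h/(2h-1)>\alpha$.

In both cases,

$$\rho\ge\alpha,\qquad\Delta\le6\alpha,\qquad h\le1/\epsilon,\qquad h/\log\Delta=\Omega(1/\log\alpha).$$

By Bertrand's postulate, there is a prime $q$ with $K^{1/24}/2\le q\le K^{1/24}$. For small enough $\gamma$, the hypothesis $2\alpha\le K^\gamma$ ensures that $q\ge\Delta^{60}$. Put

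$$r=\left\lfloor\tfrac1{20}\log_\Delta q\right\rfloor\ge3.$$

Apply Section 3.1 to Cover($\sigma$), with $P=q^2$ and $R=2q^2$. Then $N\le q^3$ and $M\le6q^8$. The condition on $L$ holds, since $4R(N+2)\le16q^5\le L$. The number of commodities is

$$\mu PM^2\le h\Delta q^4\cdot q^2\cdot36q^{16}\le hq^{24}\le k.$$

Each commodity has $O(L)$ private nodes. The shared buses have $2NR\nu M^2\le kL$ nodes in total. So $n=O(kL)$.

**From frequencies to a cover.** Given a feasible cover $x$, put frequency $x_S$ on the middle links of the $M^2$ buses of each server $S$. By Lemma 3.1, this is feasible for (1). So the optimum of (1) is at most $M^2$ times that of (3).

Conversely, take any link frequencies. Charge each link of a shared bus to the server of that bus. Charge every other link on a route of $u$ to the server of lowest stage that serves $u$. Let $x_S$ be the total frequency charged to $S$, divided by $M^2$. No link is charged twice, so $\sum_Sx_S$ is at most $M^{-2}$ times the monitoring cost.

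The $M^2$ routes of a client $u$ are disjoint, and all their links are charged to servers that serve $u$. So if the frequencies are feasible, then $x$ is feasible. An $\alpha$-approximation to (1) therefore yields an $\alpha$-approximation to (3).

**Locality.** Let the algorithm run for $T\le(r-2)hL/2$ rounds, and fix its random bits. Let $v$ be a right hub. The variables at $v$ are determined by the links and outputs in the *area* of $v$. This consists of the clusters of $v$ and its neighbours, and the chains between them.

Every chain has at least $L/2$ links. Hence a cluster within network distance $T$ of the area belongs to a vertex within skeleton distance $1+(r-2)h$ of $v$. The attachments in that cluster depend on $\sigma$ only through the hints at the ends of the strands through its vertex. Those hubs lie within distance $1+(r-1)h\le rh$ of $v$.

Thus two secrets with the same $r$-view at $v$ give networks that agree within distance $T$ of the area. They also give the same identifiers and the same commodity list. So they give the same values to the variables at $v$.

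**Conclusion.** Lemma 2.1 now applies. Over the choice of $\sigma$ and the random bits, the algorithm outputs an $\alpha$-approximation with probability at most

$$\Delta^{6r+8}/q\le\Delta^{10r}/q\le q^{-1/2}=K^{-\Omega(1)}.$$

The same bound holds for some fixed $\sigma$. Finally,

$$\frac{(r-2)hL}{2}\ge\frac{rhL}{6}=\Omega\!\left(\frac{L\log K}{\log\alpha}\right).$$

Taking $\gamma$ small enough completes the proof for PFM. □

## 4. LOWER BOUND FOR MAXIMUM MULTICOMMODITY FLOWS

Duality relates optimal values, so it does not transfer a lower bound on finding solutions. This is why we built a second system.

Keep the parameters of Section 3.2, and apply Section 3.1 to Pack($\sigma$). Each vertex has at most $q^2+\Delta\le R$ servers and each edge has $P$ clients. The size bounds are therefore unchanged.

Given a feasible packing $f$, send $f_u$ along each route of each present client $u$. A shared bus of $S$ carries exactly one route of every client served by $S$, so its links have load at most $1$. Private links have load at most $f_u\le1$, because $u$ has a server. So the optimum of (2) is at least $M^2$ times that of (4).

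Conversely, given the output of an algorithm, let $f_u$ be the average over $o$ of the flow that commodity $(u,o)$ has on the last link of its route. Let $f_u=0$ for absent clients. If the output is feasible, then by Lemma 3.1 each commodity uses only its route. Averaging the capacity constraints of the $M^2$ middle links of $S$ gives the constraint of $S$ in (4). Also, $\sum_uf_u$ is $M^{-2}$ times the value of the flow. An $\alpha$-approximation to (2) therefore yields an $\alpha$-approximation to (4).

The variables at a right hub are again determined by the links and outputs in its area. The locality argument and the conclusion of Section 3.2 apply unchanged. This completes the proof of Theorem 1.1. □

## 5. A MATCHING ALGORITHM

We prove Theorem 1.2. Distances in this section ignore the directions of links. Put

$$\lambda=\frac{\ln\alpha}{4L},\qquad\tau=\frac1\lambda\ln\frac{k}{\alpha^{-1/2}-\alpha^{-1}}.$$

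Since $\alpha^{-1/2}-\alpha^{-1}\ge\epsilon/(3\alpha)$, we have $\tau\le4L+4L\ln(3k/\epsilon)/\ln\alpha$.

**A random partition.** Let $\xi_1,\dots,\xi_k$ be independent exponential variables of rate $\lambda$. Each node $v$ within distance $L$ of a source joins the *region* $j$ that maximizes

$$\min\{\xi_j,\tau\}-\mathrm{dist}(s_j,v),$$

with ties broken by index. The maximum is at least $-L$, so region $j$ lies within distance $\tau+L$ of $s_j$.

Call commodity $i$ *enclosed* if all nodes within distance $L$ of $s_i$ lie in one region. All paths of $\mathcal P_i$ then lie in that region. We claim that this happens with probability at least $1/\alpha$.

Consider the scores $\xi_j-\mathrm{dist}(s_j,s_i)$. For every threshold $\theta$,

$$\Pr[\xi_j>\theta+2L]\ge e^{-2\lambda L}\Pr[\xi_j>\theta].$$

Condition on the other variables, take $\theta$ to be the threshold above which $j$ has the top score, and sum over $j$. This shows that the top score exceeds all others by more than $2L$ with probability at least $e^{-2\lambda L}=\alpha^{-1/2}$.

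The probability that some $\xi_j$ exceeds $\tau$ is at most $\alpha^{-1/2}-\alpha^{-1}$. If the margin exceeds $2L$ and no $\xi_j$ exceeds $\tau$, then commodity $i$ is enclosed. This proves the claim.

**The output.** In each region, solve (1) and (2) optimally for the commodities enclosed in it, using a fixed tie-breaking rule. Let $x^\xi$ and $f^\xi$ be the combined solutions.

The regions are disjoint. So $x^\xi$ costs at most the global optimum, and it satisfies the constraints of every enclosed commodity. Likewise, $f^\xi$ is feasible, and it earns at least what a fixed optimal flow earns from the enclosed commodities. By the claim, $\alpha\,\mathbb E[x^\xi]$ and $\mathbb E[f^\xi]$ are $\alpha$-approximations.

For every $\xi$, the values on a link are determined by the network within distance $O(\tau+L)$ of that link. Each router collects this neighbourhood and evaluates the expectations itself, so no random bits are used. □

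## 6. CONVERGENCE TIME INDEPENDENT OF THE NETWORK SIZE

We prove Proposition 1.4 from the following result of [12]. On graphs of maximum degree at most $D$, with identifiers $1,2,\dots$, a constant-factor approximation to fractional vertex cover or to fractional matching needs $\Omega(\log D/\log\log D)$ rounds, even with unbounded messages.

Let $L\ge8$ and $d=\lfloor L/8\rfloor$, and let $F$ be a graph of maximum degree at most $2^d$. For each vertex $v$ of $F$, create two gadgets:

- a source $s_v$, with one link into the root of a binary out-tree of depth $d$;
- a binary in-tree of depth $d$, with one link from its root to a sink $t_v$.

For each ordered pair $(v,v')$ of adjacent vertices, join an unused leaf of the out-tree of $v$ to an unused leaf of the in-tree of $v'$ by a chain of $L-2d-2\ge L/2$ links. Make all pairs $(s_v,t_{v'})$ commodities, so that the commodity list reveals nothing about the edges of $F$. With unit costs and demands, this instance is plain. It has exactly one source-sink path for each ordered adjacent pair.

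A feasible flow gives the fractional matching $(f_{vv'}+f_{v'v})/2$, which has half its value. Conversely, a fractional matching gives a flow of twice its value.

Given feasible frequencies, assign to $v$ half of the total frequency on its two gadgets and its outgoing chains. This is a fractional vertex cover of half the cost. Conversely, placing a fractional vertex cover on the links at the sources and sinks gives feasible frequencies of twice its cost.

So approximation ratios are preserved for both problems. The graph $F$ can simulate $T$ rounds of the network in $O(1+T/L)$ rounds. Hence $1+T(L)/L=\Omega(d/\log d)$, which gives $T(L)=\Omega(L^2/\log L)$. □
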